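# Minimax rates over the choice of origin in circular quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the choice of origin can improve nonparametric estimation of $k\ge2$ conditional quantiles of a circular response. The origin may be any function of the conditional distribution at the interior point where estimation takes place. The orders are spaced by at least a constant multiple of $1/k$, and the conditional distribution function has a bounded second derivative in the predictor.

For unimodal densities bounded below by $\epsilon$, the minimax risk of the worst estimated quantile has order $\min(1,\epsilon^{-2}n^{-4/5})$ with a fixed origin, and $\min(1,\epsilon^{-2}n^{-4/5},k^2n^{-4/5})$ with the best choice. The lower bound comes from a winding number, and an explicit *balanced* origin attains it. Once two modes are allowed, no choice improves on the order given by a fixed origin. Without a common lower bound on the densities, a prediction arc that is always within a constant factor of the minimum width cannot be estimated uniformly consistently, even under unimodality.

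*Key words:* Circular Quantile, Cut Point, Minimax Lower Bound, Prediction Arc, Winding Number

*2020 MSC:* 62G08, 62H11, 62C20

## 1. Introduction

A quantile is hard to estimate when it falls where the density is small. On the line this has to be accepted. On the circle, quantiles are defined only after an origin has been chosen, and one may hope to choose it so that the difficulty disappears.

Di Marzio et al. (2016), building on Di Marzio et al. (2012), introduced double-kernel and check function estimators of conditional circular quantiles. For a fixed origin they obtained a loss of order $n^{-4/5}$, the classical rate under two derivatives (Stone, 1980; Chaudhuri, 1991). Its variance part is proportional to $1/f^2$, where $f$ is the conditional density at the quantile. They recommend letting the origin vary with the predictor, so as to minimise the width of the predictive interval, and they also suggest the antimode and the antipode of the mode. Their theory does not cover these choices.

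Other constructions start from a median or mean direction (Ley et al., 2014; Klar, 2026), or from optimal transport (Hallin et al., 2022; Hallin and Liu, 2024). It is known that topology forces measures of location on the circle to have singularities (Ellis, 2013, Chapter 7); see Dym et al. (2024) for related obstructions. Hundrieser et al. (2024) showed that Fréchet means cannot be estimated uniformly near a distribution whose mean is not unique. These negative results concern a reference direction that follows the distribution. An origin need not do so, and it can be continuous everywhere. We know of no earlier bound on what an arbitrary choice of origin can achieve.

In this paper we minimise the minimax risk over all rules that choose the origin from the conditional distribution, including discontinuous and non-equivariant ones. Consider $k$ regularly spaced orders and densities bounded below by $\epsilon$. Then the worst-case factor $\epsilon^{-2}$ of the fixed origin: a) can be reduced to $\min(k,1/\epsilon)^2$, and no further, when the densities are unimodal; b) cannot be reduced when two modes are allowed. The bounds match up to constants, uniformly in $n$, $k$ and $\epsilon$.

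Section 2 defines origin rules and their risk. In Section 3 we introduce the balanced estimator, and in Section 4 we obtain the minimax rates. Section 5 treats the fixed, equivariant and minimum width origins. Finally, Section 6 illustrates the lower bound for a von Mises response.

## 2. Origin rules and their risk

Let $(U_1,\Theta_1),\dots,(U_n,\Theta_n)$ be independent copies of $(U,\Theta)$, where $\Theta$ is an angle and $U$ takes values in the circle or in $[0,1]$. Fix a point $u$ and $h_0\in(0,1]$ such that $[u-h_0,u+h_0]$ lies in the domain of $U$. On this interval the design density $g$ satisfies $0<g_0\le g\le g_1$.

Response densities are continuous, strictly positive and $2\pi$-periodic. Hence $F(\theta)=\int_{-\pi}^{\theta}f$ is an increasing bijection of $\mathbb R$, with $F(\theta+2\pi)=F(\theta)+1$. We consider $k\ge2$ orders $0\le\alpha_1<\dots<\alpha_k<1$, extended by $\alpha_{j+k}=\alpha_j+1$. We assume throughout that, for a constant $B\ge1$,

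$$\Delta=\min_j(\alpha_{j+1}-\alpha_j)\ge\frac1{Bk}.\tag{1}$$

Equally spaced orders have $B=1$, and any fixed set of orders satisfies (1) for some $B$.

An *origin rule* is any map $o$ from densities to angles. It may depend on $n$, $u$, $g$ and the orders. Its quantiles are the angles

$$q_j(f)=F^{-1}\{F(o(f))+\alpha_j\}.\tag{2}$$

When $k=2$, choosing a rule amounts to choosing, for each $f$, an arc of probability $\alpha_2-\alpha_1$. The targets are $q_j=q_j(f(\cdot\mid u))$, and we use the loss of Di Marzio et al. (2016),

$$\mathcal L[\hat q_j]=E[2\{1-\cos(\hat q_j-q_j)\}].$$

For a set $\mathcal D$ of densities, let $\mathcal M(\mathcal D)$ consist of the conditional distributions such that

- i) $f(\cdot\mid v)\in\mathcal D$ for every $v$;
- ii) $F(\theta\mid v)$ is twice continuously differentiable, and $F^{(0,2)}=\partial^2F/\partial v^2$ satisfies $|F^{(0,2)}|\le L$, for a given $L>0$.

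The risk of a rule, and the risk of the best rule, are

$$R_n(o,\mathcal D)=\inf_{\hat q_1,\dots,\hat q_k}\ \sup_{\mathcal M(\mathcal D)}\ \max_{1\le j\le k}\mathcal L[\hat q_j],\qquad R_n(\mathcal D)=\inf_oR_n(o,\mathcal D).$$

We write $\bar R_n$ when the maximum over $j$ is replaced by the average.

A density has at most $m$ modes if the circle splits into $2m$ arcs on each of which it is monotone. For $0\le\epsilon\le1/(4\pi)$, let $\mathcal D_m(\epsilon)$ be the set of such densities with $f\ge\epsilon$. The value $m=\infty$ imposes no shape restriction, and we read $1/0$ as $\infty$.

Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $B,L,h_0,g_0,g_1$.

## 3. Balanced estimator of circular quantiles

Let $H$ be a circular distribution function, that is, a nondecreasing right-continuous function with $H(\theta+2\pi)=H(\theta)+1$. We call real numbers $q_1,\dots,q_k$ *balanced quantiles* of $H$ if, for some $\ell\in\mathbb R$,

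$$H(q_j-)\le\ell+\alpha_j\le H(q_j)\quad(1\le j\le k),\qquad\sum_{j=1}^kq_j=0.\tag{3}$$

The sum is taken in $\mathbb R$, not modulo $2\pi$.

A solution always exists. The sum of the generalised inverses $H^{-1}(\ell+\alpha_j)$ is nondecreasing in $\ell$, from $-\infty$ to $\infty$. Take the first $\ell$ at which it reaches or jumps over zero. In the case of a jump, interpolate between the left and right limits of the inverses with a common coefficient.

For $H=F$ the solution is unique, and it has the form (2) with $o(f)=F^{-1}(\ell)$. We call this the *balanced origin*. Its quantiles are stable in the following sense.

**Theorem 1.** *Let $q_j$ and $\hat q_j$ be balanced quantiles of $F$ and $H$ respectively, and let $D=\sup|H-F|$.*

- *a) If $f\ge\epsilon>0$, then $\max_j|\hat q_j-q_j|\le2D/\epsilon$.*
- *b) If $f$ is unimodal, then $\sum_{j=1}^k|\hat q_j-q_j|\le32\pi D/\Delta$.*

*Proof.* See the Appendix. □

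Part b) does not involve the size of the density. At most one quantile can be very close, in probability, to the antimode, and (3) recovers that one from the others.

**Remark 1.** Equations (3) are the optimality conditions for minimising $\sum_j\int_0^{q_j}\{H(t)-\alpha_j\}dt$ subject to $\sum_jq_j=0$. This is a check function criterion, with the level $\ell$ of the origin as Lagrange multiplier. The constraint is a finite analogue of the zero mean displacement of the quadratic optimal transport map from the uniform distribution (see Díaz Martín et al., 2023). Our proof uses the fact that the sum runs over exactly the orders being estimated.

Theorem 1 applies to any monotone estimate $H$, including the local constant double-kernel one. To avoid assumptions on first derivatives, we use nonnegative weights with zero first moment, an idea taken from Hall et al. (1999). For $0<h\le h_0$, let $S_\pm=\{i:0<\pm(U_i-u)\le h\}$. Let $N_\pm$ be the size of $S_\pm$, and $d_\pm$ the mean of $|U_i-u|$ over it. Set

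$$\omega_i=\frac{d_\mp}{N_\pm(d_++d_-)},\qquad i\in S_\pm,$$

so that $\sum\omega_i=1$ and $\sum\omega_i(U_i-u)=0$. Let $\hat F_h$ be the distribution function, from $-\pi$, that puts mass $\omega_i$ at $\Theta_i$. If $N_+N_-=0$, take the uniform one. The *balanced estimator* solves (3) with $H=\hat F_h$ and $h=h_0n^{-1/5}$. It requires no knowledge of $\epsilon$ or $m$.

## 4. Minimax risk over all origin rules

### 4.1. Unimodal densities

**Theorem 2.** *Given orders satisfying (1) and $0\le\epsilon\le1/(4\pi)$, let $K=\min(k,1/\epsilon)$. Then*

$$R_n(\mathcal D_1(\epsilon))\asymp\min\left(1,K^2n^{-4/5}\right),\qquad\bar R_n(\mathcal D_1(\epsilon))\asymp\min\left(n^{-2/5},Kn^{-4/5}\right).$$

*Both rates are attained by the balanced origin and the balanced estimator.*

*Proof.* See the Appendix. □

Take $\epsilon=0$. A fixed number of quantiles can be estimated at rate $n^{-4/5}$ uniformly over all unimodal densities, however small they become. If $k$ grows, uniform consistency of every quantile is possible if and only if $k=o(n^{2/5})$. When $k\ge n^{2/5}$, the best average loss has order $n^{-2/5}$, the square root of the usual rate.

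**Remark 2.** The densities used in the lower bound have every $\theta$-derivative bounded uniformly in $n$, $k$ and $\epsilon$. Thus the rates are not caused by roughness in the response direction.

### 4.2. Multimodal densities

With two troughs, two quantiles can be poorly determined at once. No rule can prevent this.

**Theorem 3.** *Under the assumptions of Theorem 2, if $2\le m\le\infty$, then*

$$R_n(\mathcal D_m(\epsilon))\asymp\min\left(1,\epsilon^{-2}n^{-4/5}\right).$$

*The rate is attained by the balanced origin and by every fixed origin.*

*Proof.* See the Appendix. □

In the worst case, therefore, the factor $1/f^2$ of Di Marzio et al. (2016) cannot be improved for bimodal responses. In particular, take $k=2$ and $\epsilon=0$. However an 80% arc is assigned to each density with at most two modes, its endpoints have no uniformly consistent estimator.

**Remark 3.** Consider a procedure that uses only the observations with $|U_i-u|\le h_0n^{-1/5}$, and possibly selects its origin from them. The lower bounds of Theorems 2 and 3 hold for it even if, under each model, its loss is measured from the most favourable nonrandom origin. This is proved in the Appendix.

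### 4.3. Symmetric densities away from uniformity

Among $k$ quantiles some must lie in the tails, so one might attribute the factor $k^2$ to tail estimation. The next result separates the two effects. Let $\mathcal S(r)$ be the set of symmetric unimodal densities with mean resultant length at least $r$.

**Theorem 4.** *Given the orders $\alpha_j=(j-1/2)/k$ and $0<r\le1/8$,*

$$R_n(\mathcal S(r))\asymp\min\left[1,\left\{k^{6/5}+\min(k,1/r)^2\right\}n^{-4/5}\right].$$

*The rate is attained by the balanced origin if $r\le1/k$, and by the antipode of the mean direction otherwise.*

*Proof.* See the Appendix. □

The tails account only for $k^{6/5}$, so that for fixed $r$ one can estimate $o(n^{2/3})$ quantiles. The second term reflects a choice that every rule has to make. If its quantiles turn with the distribution, it pays $r^{-2}$ near uniformity. If they do not, it pays $k^2$ at concentrated distributions.

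## 5. Fixed, equivariant and minimum width origins

We now consider the origins discussed by Di Marzio et al. (2016).

**Theorem 5.** *Under the assumptions of Theorem 2, the following hold for every $n$.*

- *a) If $o$ is constant, then $R_n(o,\mathcal D_1(\epsilon))\asymp\min(1,\epsilon^{-2}n^{-4/5})$.*
- *b) If $o$ is rotation equivariant on the non-uniform cardioid densities, then $R_n(o,\mathcal D_1(\epsilon))\ge1/2$.*
- *c) Let $A\ge1$. Suppose that, for every $f\in\mathcal D_1(0)$, the arc from $q_1(f)$ to $q_k(f)$ is at most $A$ times as long as the shortest arc of the same probability. Then $R_n(o,\mathcal D_1(0))\ge c$, where $c>0$ also depends on $A$.*

*Proof.* See the Appendix. □

Part b) covers the antimode and the antipodes of the mode and of the mean. It is a two-point argument of the kind used by Hundrieser et al. (2024), and is included for comparison. Part c) assumes no equivariance. It covers the minimum width criterion, and any regularisation of it that loses only a bounded factor in width.

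Thus none of these origins allows uniform consistency over $\mathcal D_1(0)$, even for a single arc. For the same problem the balanced origin gives $n^{-4/5}$.

## 6. Illustration

The mechanism behind Theorem 2 can be seen in the von Mises family. Take equally spaced orders, and a rule that is continuously differentiable on this family, including at the uniform distribution. Fix the concentration and let the mean direction make one turn. This loop shrinks to the uniform distribution as the concentration decreases, so the quantiles make no net turn. Seen from the rotating distribution, each of them makes one turn backwards.

Let $W$ be the length of the arc of probability $1/k$ centred at the antimode. All $k$ quantiles must cross this arc, and its interior holds only one at a time. They cover a distance of at least $kW$ inside it while the mean moves by $2\pi$. So at some moment a quantile moves at least $kW/(2\pi)-1$ times as fast as the mean.

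For concentration 10, as in the simulations of Di Marzio et al. (2016), and for percentiles, $W\approx4.6$. The ratio is then about 70, whichever such rule is used. An error in estimating the mean direction is locally amplified by this factor.

## 7. Discussion

The balanced origin is designed for stability, and its arcs need not be short. For $k=2$ it gives the arc centred at direction zero. Theorem 5c) shows that some such sacrifice is necessary over all unimodal densities. Theorem 4 shows that a central origin is rate optimal for symmetric unimodal densities whose mean resultant length is known to exceed $1/k$.

Our results concern worst-case risk, and are compatible with the expansions of Di Marzio et al. (2016) at a fixed distribution. The loss compares estimates with nonrandom targets, so the bounds say nothing against the coverage of a random arc. We have not determined exact constants, the dependence on $B$ for strongly clustered orders, or the best risk when the origin at $u$ may also depend on the conditional distributions at other points.

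## Appendix

*Proof of Theorem 1.* Let $\ell$ and $\hat\ell$ be the levels in (3). Continuity of $F$ gives $|F(\hat q_j)-\hat\ell-\alpha_j|\le D$. So the numbers $F(\hat q_j)-F(q_j)$ all lie within $D$ of $\hat\ell-\ell$. They are neither all positive nor all negative, because $\sum(\hat q_j-q_j)=0$. Hence

$$|F(\hat q_j)-F(q_j)|\le2D,\tag{4}$$

which proves a).

For b), let $\gamma=(F^{-1})'$ and $s_j=\ell+\alpha_j$. The function $\gamma$ has period 1 and integral $2\pi$ over a period.

If $D>\Delta/8$, each point belongs to at most $1+4D/\Delta\le12D/\Delta$ of the intervals $[s_j-2D,s_j+2D]$, $j\in\mathbb Z$. Then (4) gives $\sum_{j=1}^k|\hat q_j-q_j|\le24\pi D/\Delta$.

Now let $D\le\Delta/8$, and let $\tau$ be the value of $F$ at an antimode. On $[\tau,\tau+1]$ the function $\gamma$ is first nonincreasing and then nondecreasing. For all but at most one $j\in\{1,\dots,k\}$, the interval $I_j=[s_j-\Delta/2,s_j+\Delta/2]$ lies in an integer translate of $[\tau,\tau+1]$. For such $j$ and $|t-s_j|\le\Delta/4$, we have $\gamma\ge\gamma(t)$ on $[t-\Delta/4,t]$ or on $[t,t+\Delta/4]$. Thus $\gamma(t)\le(4/\Delta)\int_{I_j}\gamma$, and (4) gives

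$$|\hat q_j-q_j|\le\frac{8D}{\Delta}\int_{I_j}\gamma.$$

The $I_j$ have disjoint interiors modulo 1, so these errors sum to at most $16\pi D/\Delta$. The remaining error is at most their sum, since $\sum(\hat q_j-q_j)=0$. □

The other proofs rely on four lemmas. The first gives the upper bounds, with $F=F(\cdot\mid u)$.

**Lemma 1.** *Assume ii). Let $J$ be an interval of length at most $2\pi$, with an endpoint $z$ and probability $p$ under $F$. Then*

$$E\sup_{\theta\in J}\left|\hat F_h(\theta)-\hat F_h(z)-F(\theta)+F(z)\right|^2\le C\left\{h^4+\frac p{nh}+\frac1{(nh)^2}\right\}.$$

*In particular, for $h=h_0n^{-1/5}$, $D=\sup|\hat F_h-F|$ satisfies $E[D^2]\le Cn^{-4/5}$.*

*Proof.* The event $N_+N_-=0$ contributes at most $2e^{-g_0nh}\le C(nh)^{-2}$. Otherwise condition on the design, and let $P_v$ be the law of $\Theta$ given $U=v$. For any arc $I$ we have $|\partial_v^2P_v(I)|\le2L$, so the bias is at most $Lh^2$. Moreover, for $|v-u|\le h$,

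$$P_v(J)\le P_v(J)+P_{2u-v}(J)\le2p+2Lh^2.$$

Symmetrise the centred process with random signs. As the arcs are nested, Doob's inequality applies given the responses. The expected squared supremum of the centred process is therefore at most $16\sum\omega_i^2P_{U_i}(J)$. Finally, $\sum\omega_i^2\le1/N_++1/N_-$, and the binomial counts satisfy $E[N_\pm^{-1};N_\pm\ge1]\le2/(g_0nh)$. □

For the lower bounds, fix a rule $o$ and one of the classes $\mathcal D$ in Theorems 2–5. Put

$$\eta^2=2\pi^2R_n(o,\mathcal D),\qquad\bar\eta^2=2\pi^2\bar R_n(o,\mathcal D),\qquad\delta=c_0n^{-2/5},$$

so that $\bar\eta\le\eta$. With $k'=\lfloor k/2\rfloor$ and $\beta=1/(3B)$, condition (1) gives

$$\beta\le\alpha_{j+k'}-\alpha_j\le1-\beta.\tag{5}$$

The constant $c_0\le\beta/(8\pi)$ is taken sufficiently small. When two densities are compared, $e_j$ denotes the arc distance between their $j$th quantiles.

The next lemma is Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

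**Lemma 2.** *Let $f_x\in\mathcal D$ be a smooth family on a convex parameter set, with*

$$f_x\le C_0,\qquad|\nabla_x\sqrt{f_x}|\le C_0,\qquad\|\nabla_x^2F_x\|\le C_0/\delta,$$

*where $C_0\ge1$. If $c_0$ is small enough, depending also on $C_0$, then for any $f_x$ and $f_y$ with $|x-y|\le\delta$,*

$$\max_je_j\le\eta,\qquad\frac1k\sum_{j=1}^ke_j^2\le\bar\eta^2.\tag{6}$$

*Proof.* Let $\varphi$ be smooth and supported in $(-1,1)$, with $0\le\varphi\le1=\varphi(0)$, and let $h=h_0n^{-1/5}$. Consider the two models

$$f(\cdot\mid v)=f_x,\qquad f(\cdot\mid v)=f_{x+\varphi((v-u)/h)(y-x)}.$$

The first two assumptions bound $\nabla_xF_x$, so $|F^{(0,2)}|\le C\delta/h^2\le L$. The squared Hellinger distance between the two samples is at most $Cnh\delta^2\le1/4$. Their total variation distance is therefore at most $1/2$.

The loss is a squared chord length, and $|Z-z|^2+|Z-z'|^2\ge|z-z'|^2/2$. Integrate this inequality against the minimum of the two sample densities. The two losses of any $\hat q_j$ then sum to at least $\sin^2(e_j/2)\ge e_j^2/\pi^2$, which gives (6). □

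**Lemma 3.** $\bar\eta\ge c\delta$.

*Proof.* Consider the cardioids

$$f_x(\theta)=\frac{1+x_1\cos\theta+x_2\sin\theta}{2\pi}\tag{7}$$

with $x$ within $1/12$ of $x^0=(1/3,0)$. They belong to all our classes and satisfy the assumptions of Lemma 2. Write $P_x$ for their laws.

Let $I$ be the arc from $q_j(f_{x^0})$ to $q_{j+k'}(f_{x^0})$. By (5) and $f_x\le1/\pi$, its length lies in $[\pi\beta,2\pi-\pi\beta]$. Take $x=x^0+(\delta,0)$ or $x=x^0+(0,\delta)$. Moving the endpoints of $I$ to the quantiles of $f_x$ gives an arc whose $P_x$-probability is $P_{x^0}(I)$. Since $|P_x(I)-P_{x^0}(I)|<1/2$, it follows that

$$|P_x(I)-P_{x^0}(I)|\le(e_j+e_{j+k'})/\pi.$$

The squares of the left side, for the two choices of $x$, add up to $\delta^2\sin^2(|I|/2)/\pi^2$. Averaging over $j$ yields $\delta^2\sin^2(\pi\beta/2)\le8\bar\eta^2$. □

Let $\psi$ be the periodic function that is proportional to $\exp[-1/\{(\theta-1)(2-\theta)\}]$ on $(1,2)$, vanishes on the rest of the circle, and has integral 1. For $0<a\le1$ and $\mu\in\mathbb R$, define

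$$f_{a,\mu,w}(\theta)=\frac{a^2}{2\pi}+(1-a^2)\{w\psi(\theta-\mu)+(1-w)\psi(\theta-\mu-\pi)\}.\tag{8}$$

We either fix $w=1$, which gives symmetric unimodal densities, or let $w\in[\beta/2,1-\beta/2]$, which gives at most two modes.

Both families satisfy the assumptions of Lemma 2, with $C_0$ depending only on $B$. To bound the $a$-derivative of $\sqrt f$, bound $f$ below by the first term of (8). For the other derivatives, use the second term and the smoothness of $\sqrt\psi$. Note that $f_{a,0,w}=a^2/(2\pi)$ on $[-1,1]$ and on $[\pi-1,\pi+1]$.

When $f\le C_0$, a real interval of probability at most $1/2$ has length at most $2\pi-1/(2C_0)$. Consequently, for such an interval,

$$\text{length}\le4\pi C_0\times\text{arc distance between the endpoints}.\tag{9}$$

We now show that a rule with small risk has a winding number, even if it is discontinuous. Let $M=\lceil2\pi/\delta\rceil$ and $\mu_i=2\pi i/M$.

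**Lemma 4.** *There is a constant $c_1\in(0,1/4)$ with the following property. Fix $w$ as above, and suppose that $\bar\eta\le c_1$ and that $f_{a,\mu,w}\in\mathcal D$ for all $\mu$ and all $a\in[a_0,a_1]$. For any such $a$, put $G(y)=\int_0^yf_{a,0,w}$. Then there are reals $t_0,\dots,t_M$ such that the quantiles of $f_{a,\mu_i,w}$ are $\mu_i+y_j^i$, where $y_j^i=G^{-1}(t_i+\alpha_j)$, and:*

- *a) $|t_{i+1}-t_i|\le1/8$, and $\nu=t_M-t_0$ is an integer that does not depend on $a$;*
- *b) $\nu=-1$ if $a_1=1$;*
- *c) $|y_j^{i+1}-y_j^i|\le4\pi C_0(e_j^i+\delta)$, where $e_j^i$ compares $f_{a,\mu_i,w}$ with $f_{a,\mu_{i+1},w}$;*
- *d) if $\eta\le c_1$, the steps in c) are at most $1/4$; if also $\nu\ne0$, every angle is within $1/4$ of some $y_1^i$.*

*Proof.* Define $t(a,\mu)=G(o(f_{a,\mu,w})-\mu)$ modulo 1. For every $j$ it equals $G(q_j-\mu)-\alpha_j$, and $G$ is Lipschitz in its argument and in $a$. Change $a$ or $\mu$ by at most $\delta$, and use the index with the smallest $e_j$. By Lemma 2, $t$ changes by at most $C(\bar\eta+\delta)$ modulo 1. This is at most $1/8$ when $c_0$ and $c_1$ are small.

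Represent each such change by its value in $[-1/8,1/8]$. Adding the changes along $\mu_0,\dots,\mu_M$ defines the $t_i$, and $t_M-t_0$ is an integer $\nu(a)$.

Let $|a-a'|\le\delta$. The four changes around the rectangle with corners in $\{a,a'\}\times\{\mu_i,\mu_{i+1}\}$ sum to an integer of modulus at most $1/2$, hence to zero. Summing over $i$ gives $\nu(a)=\nu(a')$, which proves a).

At $a=1$ the density is uniform for all $\mu$, so $t=(o-\mu)/(2\pi)$ with $o$ constant. This proves b). Part c) follows from (9). Part d) follows for small $c_0$ and $c_1$, because $y_1^M-y_1^0=2\pi\nu$. □

*Proof of Theorem 2.* By Theorem 1 and (1), the balanced estimator satisfies

$$\max_j|\hat q_j-q_j|\le CKD,\qquad\frac1k\sum_{j=1}^k|\hat q_j-q_j|\le CD.$$

Since $2(1-\cos x)\le\min(4,2|x|,x^2)$, the maximal loss is at most $CE[\min(1,K^2D^2)]$, and the average loss is at most $CE[\min(D,KD^2)]$. Lemma 1 gives both upper bounds.

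For the lower bounds we may assume $\bar\eta\le c_1$. Let $b=\max\{\epsilon,1/(4\pi k)\}$, so that $b\asymp1/K$. Apply Lemma 4 with $w=1$, $a=a_0=\sqrt{2\pi b}$ and $a_1=1$. Then $\nu\ne0$, and $G(y)=by$ on $[-1,1]$.

Let $T(y)=\max\{-1,\min(1,y)\}$. As $j$ runs through $\mathbb Z$, $T(y_j^0)$ is nondecreasing from $-1$ to $1$, and $y_j^M=y_{j+\nu k}^0$. By telescoping,

$$\sum_{j\in\mathbb Z}|T(y_j^M)-T(y_j^0)|=2k|\nu|\ge2k.$$

Hence, for some step $i$, the numbers $\sigma_j=|T(y_j^{i+1})-T(y_j^i)|$ satisfy

$$\sum_{j\in\mathbb Z}\sigma_j\ge2k/M.\tag{10}$$

If $\sigma_j>0$, the interval between $t_i+\alpha_j$ and $t_{i+1}+\alpha_j$ meets $(-b,b)$. These $\alpha_j$ lie in an interval of length $2b+1/8<1$, so their indices are distinct modulo $k$. Lemmas 2, 3 and 4c) therefore give

$$\max_j\sigma_j\le C\eta,\qquad\frac1k\sum_{j\in\mathbb Z}\sigma_j^2\le C\bar\eta^2.\tag{11}$$

If $0<\sigma_j<2$, then $y_j^i$ or $y_j^{i+1}$ lies in $(-1,1)$. The number of such indices is at most $N=2(1+2b/\Delta)\le Ck/K$. By (10), either some $\sigma_j=2$, or some $\sigma_j\ge2k/(MN)\ge cK\delta$. Thus $\eta\ge c\min(1,K\delta)$.

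For the average loss, suppose first that the terms equal to 2 carry at least half of the sum in (10). Then $\sum\sigma_j^2\ge2k/M\ge ck\delta$. Otherwise the Cauchy–Schwarz inequality gives $\sum\sigma_j^2\ge k^2/(M^2N)\ge ckK\delta^2$. By (11), $\bar\eta^2\ge c\min(\delta,K\delta^2)$. □

*Proof of Theorem 3.* For the balanced origin, use Theorem 1a) and Lemma 1. For a fixed origin, $\hat q_j=\inf\{\theta:\hat F_h(\theta)\ge\hat F_h(o)+\alpha_j\}$ also satisfies (4), and so has the same bound.

If $\epsilon>\beta/(8\pi)$, the lower bound follows from Lemma 3. Otherwise we may assume $\eta\le c_1$, and we set

$$b=\max(\epsilon,\delta),\qquad a=a_0=\sqrt{2\pi b},\qquad p=\alpha_{1+k'}-\alpha_1,\qquad w=\frac{p-\pi b}{1-2\pi b}.$$

Here $2\pi b\le\beta/4$, so by (5) both $w$ and $w+\delta$ lie in $[\beta/2,1-\beta/2]$. For $|y|\le1$ we have $G(y)=by$ and $G(\pi+y)=p+by$.

By Lemma 4 with $a_1=1$, there is a $\mu$ for which $f_{a,\mu,w}$ has $q_1=\mu+y$ with $|y|\le1/4$. Then $q_{1+k'}=\mu+\pi+y$, so each trough contains one of these two quantiles.

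Now replace $w$ by $w+\delta$. By Lemma 2 the two quantiles become $\mu+y'$ and $\mu+\pi+y''$, with $y'$ and $y''$ within $\eta$ of $y$. The arc between them still has probability $p$, that is,

$$p+(1-2\pi b)\delta+b(y''-y')=p.$$

Hence $2\eta\ge\delta/(2b)=\min(1,\delta/\epsilon)/2$. □

*Proof of Remark 3.* For each $f$, let $o(f)$ minimise the maximal, or the average, loss of the procedure under the model $f(\cdot\mid v)\equiv f$. A minimiser exists by continuity and compactness, and this defines a rule.

In Lemma 2, take both models constant in $v$. The squared Hellinger distance between the retained data is still at most $Cnh\delta^2$. So (6) holds with $\eta$ and $\bar\eta$ defined from the worst-case losses of the procedure over constant models. The lower bounds of Theorems 2 and 3 use the risk only through (6). □

*Proof of Theorem 4: upper bound.* For $r\le1/k$, use Theorem 2. Otherwise let the origin $z$ be the antipode of the mean direction, which is an antimode and a centre of symmetry. We may assume $\rho=k^{6/5}n^{-4/5}\le1$.

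Let $\hat z$ be the antipode of the mean direction of $\hat F_h$, with $h=h_0n^{-1/5}$, taken arbitrarily if undefined. Represent it so that $e=|\hat z-z|\le\pi$. Integration by parts shows that the first trigonometric moments of $\hat F_h$ and $F$ differ by at most $2\pi D$. So $e\le2\pi^2D/r$, and $E[e^2]\le Cr^{-2}n^{-4/5}$.

Next let $H=\hat F_h$ with $h=h_0(kn)^{-1/5}$, and define

$$\hat q_j=\inf\{\theta:H(\theta)\ge H(\hat z)+\alpha_j\}.$$

Subtract constants so that $F(z)=H(z)=0$, which does not change $\hat q_j$. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$, and put

$$Z=\sup_\theta\frac{|H(\theta)-F(\theta)|}{\|F(\theta)\|+1/k}.$$

Apply Lemma 1 to the intervals of probability $\min(2^i/k,1/2)$ on either side of $z$. This gives

$$E[Z^2]\le C\sum_{i\ge0}\frac{k^2}{4^i}\left\{h^4+\frac{2^i}{knh}+\frac1{(nh)^2}\right\}\le C\rho.$$

Let $\tau=|F(\hat z)|$, $\bar\alpha=\|\alpha_j\|\ge1/(2k)$ and $x=|F(\hat q_j)-\alpha_j|$. The definition of $Z$, used at $\hat z$ and $\hat q_j$, gives $x\le\tau+Z(\tau+x+5\bar\alpha)$. If $Z\le1/20$, it follows that $x\le6Z\bar\alpha+2\tau$.

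Split the interval from $q_j$ to $\hat q_j$ into an initial part of probability at most $6Z\bar\alpha$ and a remainder of probability at most $2\tau$. On the initial part, unimodality gives $f\ge\|F\|/\pi\ge\bar\alpha/(2\pi)$, so its length is at most $12\pi Z$. The interval $[z-e,z+e]$ has probability $2\tau$, and no interval of the same length has less. So the remainder has length at most $2e$.

Including the case $Z>1/20$, the arc distance from $\hat q_j$ to $q_j$ is at most $20\pi Z+2e$. This proves the upper bound.

*Proof of Theorem 4: lower bound.* We may assume $\eta\le c_1$. Put $r'=\max(r,\delta)\le1/8$, and apply Lemma 4 with $w=1$, $a_0^2=1/(2k)$ and $a_1^2=1-2r'$. These densities belong to $\mathcal S(r)$, because $\psi$ has mean resultant length at least $\cos(1/2)>1/2$. If $\nu\ne0$, the proof of Theorem 2 with $\epsilon=0$ gives $\eta\ge c\min(1,k\delta)$.

If $\nu=0$, take $a=a_1$. The real numbers $q^i=\mu_i+y_1^i$ satisfy $q^M-q^0=2\pi$, and their steps are at most $1/2$ in modulus. The family $x\mapsto f_{a_1,x/r',1}$ satisfies the assumptions of Lemma 2. Indeed, it is bounded below by $3/(8\pi)$, its first derivative is bounded, and its second derivative is at most $C/r'\le C/\delta$.

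So $q^i$ and $q^{i'}$ are at arc distance at most $\eta$ whenever $|i-i'|\le1/r'$. Since $\eta+1/2<\pi$, induction on $|i-i'|$ shows that $|q^i-q^{i'}|\le\eta$ also holds in $\mathbb R$. Therefore

$$2\pi\le\eta\left\lceil M/\lfloor1/r'\rfloor\right\rceil\le C\eta r'/\delta.$$

In both cases $\eta\ge c\min(1,k\delta,\delta/r)$.

It remains to show that $\eta\ge c\min(1,k^{3/5}n^{-2/5})$. For $k<60$ this follows from Lemma 3. For $k\ge60$, set

$$b=2/k,\qquad h=h_0(kn)^{-1/5},\qquad\zeta=c_2\min(1,k^{3/5}n^{-2/5}),$$

with $c_2\le1$ small. Compare the models $f(\cdot\mid v)=f_{a,0,1}$ given by $a^2=2\pi b$ and by $a^2=2\pi b\{1+\zeta\varphi((v-u)/h)\}$. As $a^2<1/2$, their densities lie in $\mathcal S(r)$. We have $|F^{(0,2)}|\le Cb\zeta/h^2\le L$, and the squared Hellinger distance between the samples is at most $Cnhb\zeta^2\le1/4$. Hence (6) holds for this pair, as in Lemma 2.

Under the first model, two consecutive quantiles lie in $[-1/2,1/2]$, at distance $1/2$. Under the second they remain in $[-1,1]$ in the same order, because $\eta<1/4$. Their distance is then $1/\{2(1+\zeta)\}$, and so $2\eta\ge\zeta/4$. □

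*Proof of Theorem 5.* a) The upper bound was proved with Theorem 3. For the lower bound, Lemma 3 allows us to assume $\epsilon\le\beta/(8\pi)$. Take $b=\max(\epsilon,\delta)$, $a^2=2\pi b$ and $w=1$. By (5), one of the orders, say $\alpha$, lies in $[\beta/2,1-\beta/2]$. Its quantile $q$ under $f_{a,\mu,1}$ satisfies

$$G(q-\mu)=G(o-\mu)+\alpha\pmod 1.$$

Choose $\mu$ so that $x=o-\mu$ has $G(x)=1-\alpha$. Then $q=\mu$ as an angle. Since $|G(x)-\int_0^x\psi|\le2\pi b\le\beta/4$, the point $x$ lies in a compact subset of $(1,2)$ that depends only on $B$. For small $c_0$, therefore, $\xi=G(x+\delta)-G(x)$ lies in $[c\delta,1/2]$.

Replacing $\mu$ by $\mu-\delta$ moves $q-\mu$ from $0$ to $G^{-1}(\xi)\ge\min(1,c\delta/b)$. By (9) and Lemma 2, $\eta+\delta\ge c\min(1,\delta/b)$. Lemma 3 absorbs the term $\delta$ on the left.

b) Apply Lemma 2 to the cardioids (7) with $|x|\le1/2$. Those with $x=\pm(\delta/2,0)$ differ by a rotation through $\pi$, and so do their quantiles. Hence $\eta\ge\pi$.

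c) Rescale $\psi$ so that its support is $[1,1+1/A]$. Lemmas 2 and 4 remain valid, with constants that also depend on $A$. Let $p=\alpha_k-\alpha_1$ and $w=1$, and choose $a=a_0$ with $a^2<\min(p,1-p)$. The arc $[\mu+1,\mu+1+1/A]$ has probability greater than $p$ under $f_{a,\mu,1}$. So the arc chosen by the rule has length at most 1, for every $\mu$.

Suppose that $\eta\le c_1$. Lemma 4 with $a_1=1$ gives a $\mu$ for which $q_1$ is within $1/4$ of $\mu-1$. The chosen arc then lies in $[\mu-5/4,\mu+1/4]$, where the density equals $a^2/(2\pi)$. Its probability is less than $p$, which is a contradiction. Hence $\eta>c_1$. □
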